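# Recovering Ricci curvature from unweighted graphs: the exact trade-off between degree and depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Ricci curvatures are widely used in graph learning as proxies for the curvature of a latent space. Van der Hoorn et al. (2021) asked for the exact boundary between the regimes in which such quantities do and do not converge on random geometric graphs. We determine this boundary for the class of all edge curvatures of unweighted graphs. Sample a $d$-dimensional manifold at intensity $n$, join points within distance $n^{-\alpha}$, and let a curvature inspect about $n^{\alpha-\beta}$ hops around an edge, where $0<\beta\le\alpha<1/d$. We prove that some curvature converges to the Ricci curvature if and only if $2d\alpha+(d+4)\beta<3$. In particular, two hops suffice exactly when the degree is a power of $n$ larger than $n^{4/(3d+4)}$.

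## 1 Introduction

The edge curvatures of Forman (2003) and Ollivier (2009) have become standard tools for learning on graphs, for instance in community detection (Ni et al., 2019). Their geometric interpretation rests on a statistical claim: on a graph sampled from a manifold, the neighborhood of an edge should reveal the Ricci curvature in the direction of that edge.

The first results of this kind are due to van der Hoorn et al. (2021; 2023). They consider a connection radius $n^{-\alpha}$ and an Ollivier curvature computed on balls of radius $n^{-\beta}$. When edges are weighted by their true lengths, they prove convergence for $\alpha+2\beta<1/d$. For unweighted graphs, their result needs $d=2$, $\alpha>3\beta$ and $4\alpha+6\beta<2$, and they argue that a growing number of hops should be unavoidable. They leave the exact boundary of convergence open, for Ollivier curvature and for the other discrete curvatures (2021, Section V).

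Later work mostly uses more information or has a different target. García Trillos & Weber (2023) and Hickok & Blumberg (2023) estimate curvature from distances or accurate approximations of them. Hayashi et al. (2026) recover an integral of the scalar curvature from path and triangle counts over the whole graph. Dani et al. (2022) reconstruct positions in a known space, and Dubin et al. (2026) prove Gromov–Hausdorff convergence of the hop metric. None of these works determines when a neighborhood in an unweighted graph contains the Ricci curvature at a point.

**Contributions and Outline.** We answer this question in every dimension $d\ge2$. In Section 2 we state the threshold. In Section 3 we prove a total variation bound which rules out every graph curvature beyond it. In Section 4 we construct a two-hop curvature that converges whenever any bounded-hop curvature can. In Section 5 we attain the rest of the boundary by combining measurements across scales. All proofs are in the Appendix.

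## 2 Analysis of the convergence problem

### 2.1 Preliminaries

Let $(M,g)$ be a smooth closed Riemannian manifold of dimension $d\ge2$, let $o\in M$, and let $\mathbf v$ be a unit tangent vector at $o$. Fix $0<\beta\le\alpha<1/d$ and set
$$\varepsilon=n^{-\alpha},\qquad L=\lceil 2n^{\alpha-\beta}\rceil,\qquad N=n\varepsilon^d .$$
The vertices are the points of a Poisson process of intensity $n\,\mathrm{vol}_g$, together with $o$ and $o'=\exp_o(\varepsilon\mathbf v/2)$. We write $x\sim y$ iff $d_g(x,y)\le\varepsilon$, so degrees are of order $N$. Let $G_L$ be the subgraph induced on the vertices within $L$ hops of $o$, with $o,o'$ marked. It carries no positions or lengths.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We write $\Lambda=\log n$, and $\tilde O$ hides fixed powers of $\Lambda$. Constants $C$ do not depend on $n$. We fix a smooth radial probability density $\varphi$ supported in the unit ball of $\mathbb R^d$.

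### 2.2 The convergence problem

**Definition 1.** An *$L$-hop curvature* is a sequence of real functions $\kappa_n(G_L)$, which may depend on $d,\alpha,\beta$. It *converges* if $\mathbb E|\kappa_n-\mathrm{Ric}(\mathbf v,\mathbf v)|\to0$ for every $(M,g,o,\mathbf v)$.

This allows any rescaling of any local curvature formula, as well as any graph neural network whose receptive field lies in $G_L$.

**Theorem 1.** *A convergent $L$-hop curvature exists if and only if*
$$2d\alpha+(d+4)\beta<3. \tag{1}$$
*If (1) fails, convergence in probability is impossible too.*

**Corollary 2.** *If $\alpha<3/(3d+4)$, some two-hop curvature converges. Otherwise no curvature with a bounded number of hops converges, and a depth of order $n^{a}$ suffices iff $a>\frac{(3d+4)\alpha-3}{d+4}$.*

On surfaces, (1) reads $4\alpha+6\beta<3$, and two hops suffice once the degree exceeds $n^{2/5}$ by a power of $n$.

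**Curvature as a perturbation.** From now on we measure lengths in units of $\varepsilon$. A small region of $M$ then looks like the following model.

**Definition 2.** In an *$s$-flat model*, $s\le 1/10$, the vertices form a Poisson process on $\mathbb R^d$ with intensity between $(1-s)N$ and $(1+s)N$, and
$$x\sim y\iff |x-y|+h(x,y)\le1 .$$
Here $h$ is symmetric, supported in $\{1/2\le|x-y|\le2\}$, and satisfies $\|h\|_{C^2}\le s$. The *flat model* is the case $s=0$.

**Lemma 3.** *Let $R\ge1$ with $\varepsilon R\to0$. In rescaled normal coordinates at any point of $M$, the graph on the ball $B(0,R)$ is the restriction of an $s$-flat model with $s\le C_M\varepsilon^2R^2$. On a sphere of radius $a$ one can take $C_M=C_d/a^2$.*

## 3 Indistinguishable geometries

Heuristically, the edges confine each vertex to a cell of diameter about $1/N$. A perturbation of size $s$ should then contribute information $(sN)^2$ per vertex. The next result shows that the graph contains no more than this, even if it is revealed together with approximate positions.

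Let $\eta=c_d/N$, with $c_d>0$ small. The *blurred position* $\tilde x_u$ of a vertex is its position $x_u$ plus an independent vector with density $\eta^{-d}\varphi(\cdot/\eta)$.

**Theorem 4.** *Let $N,R\ge1$. Observe the vertices with $\tilde x_u\in B(0,R)$, their blurred positions, the edges among them, and their adjacency to at most two fixed points. The laws of this observation in an $s$-flat model and in the flat model are at total variation distance at most $C_d\,sN^{3/2}R^{d/2}$.*

**Corollary 5.** *For any $L\ge1$ with $\varepsilon L\to0$, the laws of $G_L$ on $M$ and on a flat torus are at total variation distance at most $C_dC_M\,\varepsilon^2N^{3/2}L^{2+d/2}$.*

For our choice of $L$ this bound is of order $n^{(3-2d\alpha-(d+4)\beta)/2}$, which explains (1). Keeping the same points in both geometries would give a much weaker result, since about $sN^2R^d$ edges would change.

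## 4 A two-hop curvature

Corollary 5 leaves room for a precision of $N^{-3/2}$. This is far finer than the relative fluctuation $N^{-1/2}$ of a degree, and finer than the uncertainty $1/N$ of a single position. We reach it with a statistic in which position errors cancel to first order. The method combines self-stresses from rigidity theory (Connelly, 1982) with the orthogonality and sample splitting used in semiparametric estimation (Chernozhukov et al., 2018).

We give the Poisson vertices independent random labels. These break ties and split the vertices into five equally likely colors $0,\dots,4$. Vertices of color 0 are called *nodes*. The symbol $\sum'$ denotes a sum in which each index is normalized by the nominal intensity of its sample, which is $N/5$ for a full color. The labels are averaged out at the end.

**Local charts.** Let $\Omega=\{2/5<|x|<4/5\}$ and $\mathcal A=\{1/3\le|x|\le1\}$.

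**Lemma 6.** *Consider an $s$-flat model with $s\le n^{-c}$ for some $c>0$, and a fixed vertex $u$ at the origin. The color-1 vertices within two hops of $u$ define a set $W\subset\mathbb R^d$ and a map $F:W\to\mathbb R^d$. Whether $x\in W$, and the value $F(x)$, are computed from the edges among $x$, $u$ and these vertices. W.o.p. there is an isometry $U$ with*
$$\sup_W|F-U|\le\tau:=\Lambda^6(N^{-1}+s),\qquad |U(0)|=\tilde O(N^{-1/2}+s),$$
*and $\{0.37\le|x|\le0.83\}\subset U(W)\subset\mathcal A$.*

In the analysis we use $U$ as the coordinate system, so that $F(x)=x+e(x)$ with $|e|\le\tau$.

**Comparing the graph with its chart.** A *weight* is a smooth symmetric function $w(x,y)$ supported in $\bar\Omega\times\bar\Omega$. Let $\bar w(z,z')$ be the average of $w(x,y)\mathbf 1\{|x-y|\le1\}$ over $B(z,\tau)\times B(z',\tau)$. Summing over $x\in W$ of color 3 and $y\in W$ of color 4, define
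$$T(w)={\sum_{x,y}}'\Big(w(Fx,Fy)\,\mathbf 1\{x\sim y\}-\bar w(Fx,Fy)\Big).$$
We also define a pairing over unit-distance pairs, and the *strain* of a vector field:
$$\langle w,q\rangle=\int_{\mathbb R^d}\int_{S^{d-1}}(wq)(x,x+\theta)\,d\theta\,dx,\qquad Se(x,y)=(y-x)\cdot(e(y)-e(x)).$$

**Proposition 7.** *In the setting of Lemma 6, let $w$ be a weight that is independent of colors 3 and 4 and has derivatives of each order bounded by constants. Then w.o.p.*
$$T(w)=\langle w,Se-h\rangle+\tilde O(N^{-3/2}+s^{3/2}).$$

It remains to choose $w$. Let $\mathrm{Rig}$ be the space of affine vector fields with skew-symmetric linear part. For an algebraic curvature tensor $\mathsf R$, let $q_{\mathsf R}(x,y)=\mathsf R(x,y,y,x)$, with the sign convention that makes it nonnegative on a sphere.

**Lemma 8.** *(i) Let $f$ be a smooth vector field, supported in a fixed compact subset of $\Omega$ and $L^2$-orthogonal to $\mathrm{Rig}$. There is a weight $w_f$ with $\langle w_f,Se\rangle=\int f\cdot e$ for all bounded $e$. The map $f\mapsto w_f$ is linear and continuous in $C^\infty$.*

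*(ii) There is a weight $w_*$ with $\langle w_*,Se\rangle=0$ for all bounded $e$, and $\langle w_*,q_{\mathsf R}\rangle=\mathrm{Ric}_{11}(\mathsf R)$ for all $\mathsf R$.*

**Definition 3 (Stress curvature).** Take the chart $F$ at $o$, rotated so that $F(o')$ lies on the positive first axis. The *stress curvature* of the edge $o\sim o'$ is $6\varepsilon^{-2}T(w_*)$.

**Theorem 9.** *If $\alpha<3/(3d+4)$, the stress curvature equals $\mathrm{Ric}(\mathbf v,\mathbf v)+o(1)$ w.o.p.*

## 5 Curvature from deeper neighborhoods

In sparser graphs we must combine many local measurements. Since individual positions are too uncertain, we measure distances between barycenters of many vertices. Set
$$\sigma(\ell)=N^{-3/2}\ell^{-d/2},\qquad\gamma=N^{-1/4}.$$

**Definition 4 (Ruler).** A *ruler of scale $\ell$* computes three objects from the labelled graph within $50\ell$ hops of each node $u$: a probability measure $\pi_u$ on those vertices, a set $\mathcal N(u)$ of nodes, and numbers $D(u,v)$ for $v\in\mathcal N(u)$. Let $p_u$ be the barycenter of the true positions under $\pi_u$. The ruler is *accurate with factor $\lambda$* if w.o.p., for all nodes $u$ in any given ball of radius polynomial in $n$:

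- (R1) $\mathcal N(u)$ contains all nodes within distance $\ell/40$ of $u$;
- (R2) $|p_u-x_u|\le\gamma\ell$ and $\max\pi_u\le C/(N\ell^d)$;
- (R3) $D(u,v)=\lambda|p_u-p_v|^2+\tilde O(\ell^2\sigma(\ell))$ for all $v\in\mathcal N(u)$.

**Proposition 10.** *Let $m$ be a positive power of $n$ with $m^{d+10}\le\gamma^{-1}$. For each fixed $j\ge0$ there is a ruler of scale $\ell=m^j$ and a number $\lambda_j=1+\tilde O(N^{-3/2})$ with the following property. The ruler is accurate with factor $\lambda_j$, uniformly over all $s$-flat models with $s\le\Lambda\sigma(1)$ if $j=0$, and with $s\le\sigma(\ell)/\Lambda$ if $j\ge1$.*

**Why does bias not accumulate?** Averaging reduces the fluctuations of a ruler but not its bias, which may be much larger than $\sigma(\ell)$. In the flat model, symmetry forces the averaged bias to be a change of the unit of length, and $\lambda_j$ absorbs it. Theorem 4 then shows that the bias is the same in every sufficiently flat model. The impossibility bound is therefore also an ingredient of the construction.

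We build rulers up to just below the scale at which curvature becomes visible, and use them on a slightly larger region.

**Theorem 11.** *If $\alpha\ge3/(3d+4)$ and (1) holds, some function of the labelled graph $G_L$ equals $\mathrm{Ric}(\mathbf v,\mathbf v)+o(1)$ w.o.p.*

## 6 Conclusion

We determined for which power-law degrees and depths an unweighted geometric graph contains the Ricci curvature along an edge. Beyond the threshold, no local statistic can reliably tell a large sphere from a torus. Within it, curvature can be recovered, and two hops are enough when the degree is sufficiently large.

**Limitations and future directions.** Theorem 1 is the boundary for the best possible curvature. Particular definitions, such as those of Forman or Ollivier, may converge on a smaller region or not at all. We assume uniform sampling, a hard connection rule and known $d,n,\varepsilon$, and we do not treat the constant-degree endpoint $\alpha=1/d$. We have not optimized logarithmic factors or running time.

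# Appendix

Appendix A collects standard tools and derives the results of Section 2. Appendix B proves the total variation bound. Appendix C analyzes the two-hop construction, and Appendix D the multiscale one.

## A Proofs of results in Section 2

We use three standard facts throughout.

**Concentration.** Take a Poisson sample of intensity of order $N'$, and a function bounded by 1 whose support has volume $V$. By Bernstein's inequality, its normalized sum is w.o.p. within
$$C\big(\Lambda\sqrt{V/N'}+\Lambda^2/N'\big) \tag{2}$$
of its mean. We apply this to families with boundedly many parameters, which are Lipschitz in the parameters except across spheres and adjacency boundaries. A polynomially fine grid, together with (2) for thin shells around those boundaries, makes the bound uniform in the parameters.

**Hops.** W.o.p. every ball of a fixed small radius in the regions we consider contains a node. Vertices at distance $t$ are therefore between $0.9t$ and $1.1t+1$ hops apart.

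**Trilateration.** Suppose a bounded configuration contains $d+1$ anchors forming a uniformly nondegenerate simplex. Then the squared distances to the anchors, known up to a small error $\zeta$, determine it up to an isometry and an error $O(\zeta)$. Indeed, the square root of the Gram matrix places the anchors, and each other point solves a well-conditioned linear system.

**Proof of Lemma 3.** In unscaled normal coordinates, $d_g^2$ is smooth near the origin and has the classical expansion
$$d_g(x,y)^2=|x-y|^2-\tfrac13q_{\mathsf R}(x,y)+O\big((|x|+|y|)^5\big), \tag{3}$$
uniformly in the base point (see, e.g., Hayashi et al., 2026, proof of Lemma 4.1). Taylor's formula in $y-x$ gives
$$d_g(x,y)^2=(x-y)^\top G(x,y)(x-y), \tag{4}$$
where $G$ is smooth, $G(x,x)=g(x)$, and $G-I$ vanishes to second order at the origin.

After rescaling, the distance on $B(0,2R)$ is $|x-y|(1+O(\varepsilon^2R^2))$. On pairs with $1/2\le|x-y|\le2$, its difference from $|x-y|$ has $C^2$ norm $O(\varepsilon^2R^2)$. To obtain $h$, multiply this difference by cutoffs equal to 1 when $3/4\le|x-y|\le3/2$ and $x,y\in B(0,R)$. The volume density is $1+O(\varepsilon^2R^2)$. For a sphere of radius $a$, replace $\varepsilon$ by $\varepsilon/a$ in these bounds for the unit sphere. ∎

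**Proof of Theorem 1 and Corollary 2.** Suppose (1) fails. By Corollary 5, for a sphere of large fixed radius $a$ and a flat torus, the laws of $G_L$ are within total variation $1/2$ for all large $n$. Their Ricci curvatures are $(d-1)/a^2$ and $0$, so no statistic converges in probability on both. The same argument applies if $L$ is changed by a constant factor, and in particular to bounded $L$ when $\alpha\ge3/(3d+4)$.

Suppose (1) holds. Take the statistic of Theorem 9 or Theorem 11, set it to zero where it is undefined, and truncate it to $[-n,n]$. It converges in $L^1$. By Jensen's inequality, so does its average over the labels, which is a function of $G_L$ alone. Corollary 2 is (1) with $a=\alpha-\beta$. ∎

## B Proofs of results in Section 3

**Proof of Theorem 4.** We may assume $s\le\eta$, since otherwise the bound is trivial. We use the Hellinger distance, given by $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates total variation, and its square is subadditive over products.

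Making the intensity constant on $B(0,R+1)$ costs $H^2\le Cs^2NR^d$. Using the flat rule for adjacency to the fixed points changes the observation with probability at most $CNs$. It remains to change the rule between Poisson vertices.

*Step 1: independent components.* Condition on the blurred positions. The true positions are then independent, with densities $\varphi_u=\eta^{-d}\varphi((\cdot-\tilde x_u)/\eta)$. Call a pair *uncertain* if $\big||\tilde x_u-\tilde x_v|-1\big|\le3\eta$. Every other pair has a determined status, which is the same under both rules. Both conditional laws are therefore products over the components of the graph of uncertain pairs.

*Step 2: one pair.* Fix a component with $V$ vertices, and change the rule on its uncertain pairs one at a time. When treating the pair $uv$, condition also on the positions of all other vertices. The statuses of the remaining pairs at $u$ and $v$ partition the values of $(x_u,x_v)$ into at most $4^V$ product sets $A\times B$. Each of $A$ and $B$ is cut out by at most $V$ adjacency boundaries. For one such set and $|t|\le2\eta$, let
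$$p(t)=\mathbb P\big(x_u\in A,\ x_v\in B,\ |x_u-x_v|+(t/s)h(x_u,x_v)\le1\big).$$
We claim that $p'$ is Lipschitz with constant $K=CV/\eta^2$.

Take the first axis along $\tilde x_u-\tilde x_v$ and write $x=(x_1,x')$. Near $(\tilde x_u,\tilde x_v)$, the last constraint reads $x_1\le b(t,x',y)$, by the implicit function theorem. The derivatives of $b$ up to order two are bounded, and $\partial b/\partial y_1\ge1/2$. For almost every $t$,
$$p'(t)=\iint \mathbf 1_A(b,x')\,\varphi_u(b,x')\,\partial_tb\;\mathbf 1_B(y)\varphi_v(y)\,dx'\,dy .$$
Change $t$ by $\Delta$. The factor $\varphi_u\,\partial_tb$ changes by $O(\Delta\eta^{-d-1})$, on a set of $x'$ of volume $O(\eta^{d-1})$. This contributes $O(\Delta/\eta^2)$.

The factor $\mathbf 1_A$ changes only if $(b,x')$ is within $C\Delta$ of one of the $V$ boundaries. Inside the support of $\varphi_u$, such points have volume $O(V\Delta\eta^{d-1})$. Under the measure $\varphi_u(b,x')\varphi_v(y)\,dx'dy$, the point $(b,x')$ has density $O(\eta^{-d-1})$, as one sees by changing variables from $y_1$ to $b$. This contributes $O(V\Delta/\eta^2)$ and proves the claim.

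We now use the inequality of Glaeser (1963), whose proof is one line. For $|t|\le\eta$ and $r=\sqrt{p(t)/K}\le\eta$, nonnegativity of $p(t\pm r)$ gives $0\le p(t)-r|p'(t)|+Kr^2/2$. Hence $|p'|\le\frac32\sqrt{Kp}$, and
$$\big(\sqrt{p(s)}-\sqrt{p(0)}\big)^2\le Ks^2 .$$
The same holds for $\mathbb P(A\times B)-p$. Changing one pair thus costs $H^2\le CV4^Vs^2/\eta^2$. By the triangle inequality over at most $V^2$ pairs, the whole component costs $H^2\le C5^Vs^2/\eta^2$.

*Step 3: summing.* The uncertain partners of a vertex lie in a shell of Poisson mass at most $CN\eta=Cc_d$. The size of its component is therefore dominated by the total progeny of a Galton–Watson tree with Poisson$(Cc_d)$ offspring. For $c_d$ small this gives $\mathbb E\,5^V\le C$. By the Mecke formula, the total cost is $H^2\le CNR^ds^2/\eta^2\le Cs^2N^3R^d$. ∎

**Proof of Corollary 5.** Apply Lemma 3 with $R=3L$. The graph $G_L$ is a function of the observation in Theorem 4, with $R=2L$ and fixed points $o,o'$. ∎

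## C Proofs of results in Section 4

### C.1 Rigidity of unit distances

For a weight $w$, set $\operatorname{div}w(x)=\int_{S^{d-1}}w(x,x+\theta)\,\theta\,d\theta$. The symmetry of $w$ gives
$$\langle w,Se\rangle=-2\int e\cdot\operatorname{div}w. \tag{5}$$

Fix a smooth radial $\psi\ge0$ with $\{\psi>0\}=\Omega$. Fix a smooth nonincreasing $\chi$ with $\chi(t)+\chi(-t)=1$ and $\chi=0$ on $[1,\infty)$. For small $r>0$, let $K_r$ be convolution with the matrix kernel
$$-\frac1r\,\chi'\Big(\frac{|y|-1}{r}\Big)\frac{yy^\top}{|y|^2},$$
and let $K_0$ be convolution with $\theta\theta^\top d\theta$ on the unit sphere. Define
$$Z_r=K_r\psi,\qquad \mathcal L_re=Z_re-K_r(\psi e),\qquad P_re=Z_r^{-1}K_r(\psi e).$$

If $x\in\mathcal A$ and the unit vector $\theta$ makes an angle $\pi/6$ with $-x$, then
$$|x+\theta|^2=|x|^2-\sqrt3|x|+1\in[0.25,0.54],\quad\text{so } x+\theta\in\Omega. \tag{6}$$
Hence the matrices $Z_r$ are uniformly positive definite near $\mathcal A$. The operators $P_r$ are uniformly bounded on $L^\infty$ and fix every element of $\mathrm{Rig}$.

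Part (i) below is a local, infinitesimal version of the theorem of Beckman & Quarles (1953).

**Lemma 12.** *(i) If $a$ is smooth on $\Omega$ and $Sa=0$ on all unit-distance pairs in $\Omega$, then $a\in\mathrm{Rig}$.*

*(ii) If $b$ is smooth and orthogonal to $\mathrm{Rig}$ in $L^2(\psi)$, then $\mathcal L_0a=b$ has a solution that is smooth on $\bar\Omega$ and depends linearly and continuously on $b$.*

*(iii) There is an integer $J$ such that, for all small $r$ and all bounded $e$, the field $P_r^{d+1}\big(\frac{I+P_r}2\big)^Je$ is within $\|e\|_\infty/4$ on $\mathcal A$ of an element of $\mathrm{Rig}$ of norm $O(\|e\|_\infty)$.*

*Proof.* (i) Fix $x\in\Omega$. Subtract an element of $\mathrm{Rig}$ so that $a(x)=0$ and $E=Da(x)$ is symmetric. Let $y=x+\theta\in\Omega$. The function $Sa(\cdot,y)$ vanishes near $x$ on the unit sphere about $y$. Its gradient $-a(y)-E\theta$ is therefore parallel to $\theta$. Since also $\theta\cdot a(y)=0$,
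$$a(x+\theta)=(\theta^\top E\theta)\theta-E\theta. \tag{7}$$
Let $\mathbf p,\mathbf q$ be orthonormal, with $\mathbf p$ near $-x/|x|$, and put $\theta^\pm=(\sqrt3\,\mathbf p\pm\mathbf q)/2$. By (6), the points $x+\theta^\pm$ lie in $\Omega$, and they are at unit distance. By (7) their strain is $\frac34(\mathbf p^\top E\mathbf p-\mathbf q^\top E\mathbf q)$, so this quantity vanishes. Summing over an orthonormal basis of $\mathbf p^\perp$ gives $\mathbf p^\top E\mathbf p=\operatorname{tr}E/d$ on an open subset of the sphere. Thus $E$ is scalar, and (7) vanishes.

We have shown that the symmetric gradient of $a$ is scalar everywhere. We have also shown that, on each unit sphere centered in $\Omega$, the field $a$ agrees with an element of $\mathrm{Rig}$. Every point of $\Omega$ lies on such a sphere, and differentiating along it shows that the scalar is zero. Since $\Omega$ is connected, $a\in\mathrm{Rig}$.

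(ii) A smooth density on a sphere has Fourier transform $O((1+|\omega|)^{-(d-1)/2})$. Hence $K_r:H^k\to H^{k+1/2}$ uniformly in $r$, and $K_r\to K_0$ in operator norm on $L^2$. The operator $P_r$ is self-adjoint for the inner product $\int\psi\,e^\top Z_re'$. The quadratic forms of $I\mp P_r$ are positively weighted integrals of $((y-x)\cdot(e(y)\mp e(x)))^2$, so its spectrum lies in $[-1,1]$.

The smoothing property makes $P_0$ compact. Iterating $a=P_0a+Z_0^{-1}b$ shows that any $L^2(\psi)$ solution of $\mathcal L_0a=b$ is smooth on $\bar\Omega$, with the corresponding bounds. By (i), the kernel of $I-P_0$ is $\mathrm{Rig}$. The Fredholm alternative now gives (ii).

(iii) By compactness, $I-P_0$ has a spectral gap on the complement of $\mathrm{Rig}$. The forms of $I-P_r$ vanish on $\mathrm{Rig}$ and converge in norm, so the gap is uniform for small $r$. Thus $(\frac{I+P_r}2)^J$ fixes the component of $e$ in $\mathrm{Rig}$ and shrinks the rest by a factor $C(1-c)^J$ in $L^2(\psi)$. Finally, $P_r^{d+1}$ maps $L^2(\psi)$ boundedly into $H^{(d+1)/2}(\mathcal A)\subset L^\infty(\mathcal A)$. Take $J$ large. ∎

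We also need Saint-Venant's compatibility expression for a symmetric matrix field $E$:
$$\mathrm{SV}_j(E)=\partial_j^2E_{11}+\partial_1^2E_{jj}-2\partial_1\partial_jE_{1j},\qquad j\ge2 .$$
It vanishes on symmetric gradients. If $\theta^\top E(x)\theta=q_{\mathsf R}(x,\theta)$, direct differentiation gives
$$\mathrm{SV}_j(E)=6\,\mathsf R_{1jj1}. \tag{8}$$

**Proof of Lemma 8.** Write $\Psi(x,y)=\psi(x)\psi(y)$. By (5), $\langle\Psi Sa,Se\rangle=2\int\psi\,e\cdot\mathcal L_0a$. For (i), solve $\mathcal L_0a=f/(2\psi)$ and take $w_f=\Psi Sa$.

For (ii), let $b(x)=-\int\psi(x+\theta)q_{\mathsf R}(x,x+\theta)\theta\,d\theta$. Then $\langle\Psi q_{\mathsf R},Se\rangle=2\int\psi\,e\cdot b$, so $b$ is orthogonal to $\mathrm{Rig}$. Solve $\mathcal L_0a_{\mathsf R}=b$. The weight $w_{\mathsf R}=\Psi(q_{\mathsf R}-Sa_{\mathsf R})$ annihilates every strain, and therefore
$$\langle w_{\mathsf R},q_{\mathsf R'}\rangle=\langle\Psi(q_{\mathsf R}-Sa_{\mathsf R}),\,q_{\mathsf R'}-Sa_{\mathsf R'}\rangle .$$
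It suffices to show that this positive semidefinite form is definite. The functional $\mathrm{Ric}_{11}$ is then represented by some $\mathsf R_*$, and we take $w_*=w_{\mathsf R_*}$.

Suppose $q_{\mathsf R}=Sa$ on the unit-distance pairs in $\Omega$, that is,
$$\theta\cdot(a(x+\theta)-a(x))=q_{\mathsf R}(x,\theta).$$
The right side is quadratic in $x$. By Lemma 12(i), all third derivatives of $a$ lie in $\mathrm{Rig}$, so $a$ is a polynomial. By analyticity the identity holds on all of $\mathbb R^d\times S^{d-1}$. Since $q_{\mathsf R}(x+k\theta,\theta)=q_{\mathsf R}(x,\theta)$, telescoping gives
$$\theta\cdot(a(x+k\theta)-a(x))=k\,q_{\mathsf R}(x,\theta)$$
for all positive integers $k$, and hence for all real $k$. Differentiating at $k=0$ shows that $q_{\mathsf R}(x,\cdot)$ is the symmetric gradient of $a$. By (8), applied in every orthonormal frame, all sectional curvatures vanish. Thus $\mathsf R=0$. ∎

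### C.2 Charts

**Proof of Lemma 6.** Split color 1 into $\lceil\Lambda^2\rceil$ independent subsamples.

*Initial chart.* We use common neighbors and landmarks, as in Dani et al. (2022). The volume of the intersection of two unit balls decreases with the distance between their centers, at a rate bounded below on $[0,3/2]$. Inverting common-neighbor counts in the first subsample thus estimates all such distances within $C(\Lambda^2N^{-1/2}+s)$.

Let $W$ consist of the points adjacent to $u$ at estimated distance in $[0.35,0.85]$. Choose $d$ neighbors of $u$ in this subsample whose estimated distances approximate those of an orthogonal frame of length $1/4$ at $u$. Trilateration gives a chart within $\Delta_0=\Lambda^6(N^{-1/2}+s)$ of an orthogonal map.

*One update.* Let $\tau<\Delta\le\Delta_0$ and $r=\Lambda\Delta$. Suppose that $F=\mathrm{id}+e$ with $|e|\le C\Delta$ in the current isometric coordinates. Summing over a fresh subsample in $W$, compute
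$$\Gamma(x)={\sum_y}'\psi(Fy)(Fy-Fx)\Big[\mathbf 1\{x\sim y\}-\chi\Big(\frac{|Fy-Fx|-1}{r}\Big)\Big].$$
The summand is bounded and supported on the shell $\big||y-x|-1\big|\le2r$. By (2), uniformly in $x$, the sum differs from the corresponding Lebesgue integral by
$$O\big(\Lambda^{5/2}\sqrt{\Delta/N}+\Lambda^4/N+sr\big)=o(\Delta).$$

In the integral we make three replacements.

- Replacing $\psi(Fy)(Fy-Fx)$ by $\psi(y)(y-x)$ costs $O(r\Delta)$.
- Replacing $\mathbf 1\{x\sim y\}$ by $\chi((|y-x|-1)/r)$ costs $O(s+r^2)$, because $\mathbf 1\{t\le0\}-\chi(t)$ is odd.
- Linearizing the difference of the two $\chi$ terms in $e(y)-e(x)$ costs $O(\Delta^2/r)$.

All these errors are $o(\Delta)$. The linear term is $-\mathcal L_re(x)+O(r\Delta)$. For $c\in\{1/2,1\}$, the update $F\leftarrow F+c\,Z_r(F)^{-1}\Gamma$ therefore replaces $e$ by $((1-c)I+cP_r)e+o(\Delta)$.

*One round.* Suppose $|e|\le\Delta$. Perform $J$ updates with $c=1/2$ and then $d+1$ updates with $c=1$. By Lemma 12(iii), $F$ is now within $\Delta/4+o(\Delta)$ of $\mathrm{id}+\rho$, where $\rho\in\mathrm{Rig}$ has size $O(\Delta)$. The map $\mathrm{id}+\rho$ is within $O(\Delta^2)$ of an isometry. Absorbing that isometry into the coordinates leaves $|e|\le\Delta/2$.

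After $O(\Lambda)$ rounds the error is at most $\tau$. The coordinates have moved by $O(\Delta_0)$ in total, which gives the claims about $U(0)$ and $U(W)$. ∎

### C.3 The stress curvature

**Proof of Proposition 7.** Condition on $F$ and $w$.

*Fluctuations.* The summand of $T(w)$ is $O(1)$ when $\big||x-y|-1\big|\le6\tau$, and $O(\tau)$ otherwise. Its integral in either variable is thus $O(\tau)$. By (2), so is its normalized sum over $y$, uniformly in $x$. Apply (2) to the sum over color 3 given color 4, and then to the sum over color 4. This shows that $T(w)$ equals the double Lebesgue integral of its summand over $W\times W$, up to $\tilde O(\tau N^{-1/2}+s\tau)=\tilde O(\tau^{3/2})$.

*First term.* Let $Q(\mu,\mu')=\iint_{|x-y|\le1}w\,d\mu\,d\mu'$, and let $\mu_0$ be Lebesgue measure on $W$. In direction $\theta$, the adjacency boundary of $x$ lies at radius $1-h(x,x+\theta)+O(s^2)$. The first term therefore integrates to
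$$Q(\mu_0,\mu_0)-\langle w,h\rangle+2\iint_{|x-y|\le1}e(x)\cdot\nabla_xw+O(\tau^2).$$

*Second term.* This integrates to $Q(\mu,\mu)$, where $\mu$ is $F_*\mu_0$ convolved with the uniform law on $B(0,\tau)$. Put $\nu=\mu-\mu_0$. The smooth function $x\mapsto\int_{B(x,1)}w(x,y)\,dy$ has gradient $\int_{B(x,1)}\nabla_xw\,dy+\operatorname{div}w(x)$. Hence
$$2Q(\nu,\mu_0)=2\iint_{|x-y|\le1}e(x)\cdot\nabla_xw+2\int e\cdot\operatorname{div}w+O(\tau^2).$$
Subtracting the second term from the first and using (5), we get
$$T(w)=\langle w,Se-h\rangle-Q(\nu,\nu)+\tilde O(\tau^{3/2}).$$

*The quadratic remainder.* Since $|e|\le\tau$, the density of $\mu$ is at most $2^d$, so $\|\nu\|_{L^2}\le C$. Let $f_\tau$ denote the average of a test function $f$ over balls of radius $\tau$. Then
$$\|f_\tau-f\|_2\le\tau\|\nabla f\|_2,\qquad |f_\tau(x+e(x))-f_\tau(x)|\le2^d\tau\,|\nabla f|_{2\tau}(x).$$
These bounds give $\|\nu\|_{H^{-1}}\le C\tau$. By interpolation, $\|\nu\|_{H^{-3/4}}\le C\tau^{3/4}$.

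The indicator of the unit ball has Fourier transform $O((1+|\omega|)^{-3/2})$ for $d\ge2$. Convolution with it thus maps $H^{-3/4}$ to $H^{3/4}$. Expand $w(x,y)$ as a Fourier integral. Its transform decays rapidly, while multiplication by $\exp(i\omega\cdot x)$ has norm $O((1+|\omega|)^{3/4})$ on $H^{-3/4}$. Therefore
$$|Q(\nu,\nu)|\le C\|\nu\|_{H^{-3/4}}^2\le C\tau^{3/2}. \qquad ∎$$

**Proof of Theorem 9.** Lemma 3 with bounded $R$ gives $s=O(\varepsilon^2)$. In the coordinates $U$, the root lies at a point $x_0=o(1)$, and $\mathbf v$ is within $o(1)$ of the first basis vector. By (3), on unit-distance pairs,
$$h(x,y)=-\tfrac{\varepsilon^2}6\,q_{\mathsf R}(x-x_0,y-x_0)+O(\varepsilon^3).$$
Proposition 7 and Lemma 8(ii) give
$$6\varepsilon^{-2}T(w_*)=\mathrm{Ric}(\mathbf v,\mathbf v)+o(1)+\tilde O\big(\varepsilon^{-2}N^{-3/2}+\varepsilon\big).$$
The last term tends to zero because $\varepsilon^2N^{3/2}=n^{(3-(3d+4)\alpha)/2}$. ∎

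## D Proofs of results in Section 5

### D.1 Fitting a ruler on a larger ball

Fix a smooth kernel $k$, with values in the symmetric matrices and support in $B(0,1/80)$, such that
$$\int k_{ij}(y)\,y_ay_b\,dy=\tfrac12(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja}) \tag{9}$$
and all its other moments of degree at most $d+2$ vanish. It exists because monomials are linearly independent on a ball. Averaging over $O(d)$, we may assume $k(Oy)=Ok(y)O^\top$. In particular, $k$ is even.

Given a ruler of scale $\ell$, measure lengths in units of $\ell$. Nodes then have nominal intensity $N\ell^d/5$. Let $m$ be as in Proposition 10. The *fit at a node $a$* assigns points $z_u\in\mathbb R^d$ to the nodes within $10m\ell$ hops of $a$, so as to minimize
$$\max_{v\in\mathcal N(u)}\big|D(u,v)-|z_u-z_v|^2\big|$$
over pairs of such nodes. Call a node *inner* if it is within $6m\ell$ hops of $a$. Inner nodes lie in $B(x_a,7m)$ and include all nodes of $B(x_a,5m)$.

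For a symmetric matrix field $\Theta$ supported in $B(z_a/m,4)$, with bounded derivatives, define
$$w_\Theta(x,y)=m^{-d}\,\Theta\Big(\frac{x+y}{2m}\Big):k(x-y),\qquad X(\Theta)={\sum_{u,v\text{ inner}}}'w_\Theta(z_u,z_v)\big(D(u,v)-|z_u-z_v|^2\big),$$
where the colon is the Frobenius product. These definitions commute with isometries.

**Lemma 13.** *Suppose that on $B(x_a,20m)$ the following hold.*

- *The nodes form a Poisson process with relative intensity $1+O(\gamma)$.*
- *$\mathcal N(u)$ contains all nodes within distance $1/50$ of $u$.*
- *There are points $P_u=x_u+O(\gamma)$ such that $\xi(u,v):=D(u,v)-|P_u-P_v|^2$ satisfies $|\xi|\le\zeta\le\gamma/m^2$.*

*Then w.o.p., after an isometry is applied to the fit, $e_u:=z_u-P_u=O(m^2\zeta)$ for inner $u$, and*
$$X(\Theta)={\sum_{u,v}}'w_\Theta(x_u,x_v)\,\xi(u,v)+\frac2{m^{d+1}}{\sum_u}'e_u\cdot(\nabla\!\cdot\Theta)(x_u/m)+O(\zeta m^{-d}).$$
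*This holds uniformly over smooth families of $\Theta$ with boundedly many parameters.*

*Proof.* The points $P_u$ are a candidate for the fit. The squared distances of $z$ and $P$ thus agree within $2\zeta$ on each ball of radius $1/100$ in $B(x_a,8m)$. By trilateration, $z$ is an isometric image of $P$ on each such ball, up to $O(\zeta)$. Chain $O(m)$ overlapping balls along a segment from $x_a$. Consecutive isometries differ locally by $O(\zeta)$, so the linear parts drift by $O(m\zeta)$ and the positions by $O(m^2\zeta)$.

For the pairs that contribute to $X$, it follows that
$$D(u,v)-|z_u-z_v|^2=\xi(u,v)-2(x_u-x_v)\cdot(e_u-e_v)+O(\gamma m^2\zeta).$$
Replacing $w_\Theta(z_u,z_v)$ by $w_\Theta(x_u,x_v)$ changes $X$ by $O(\gamma m^2\zeta)$. By symmetry, the middle term contributes
$$-4{\sum_u}'e_u\cdot{\sum_v}'w_\Theta(x_u,x_v)(x_u-x_v).$$
Replace the inner sum by an integral using (2), expand $\Theta$ to order $d+1$, and apply the moment conditions on $k$. The inner sum equals
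$$-\tfrac12m^{-d-1}(\nabla\!\cdot\Theta)(x_u/m)+O\big(m^{-d}(\gamma+m^{-d-2})\big).$$
Since $\gamma\le m^{-d-2}$, the errors add up to $O(\zeta m^{-d})$. ∎

### D.2 Proof of Proposition 10

**Scale 1.** Condition on the nodes, and let $F_u$ be the chart of Lemma 6 at the node $u$. Here $\tau=\tilde O(1/N)$. Fix a smooth radial probability density $\varphi_0$ supported in $\{0.55\le|x|\le0.65\}$. Let $\pi_u(y)$ be proportional to $\varphi_0(F_uy)$ on the color-2 vertices in the domain of $F_u$. Let $\mathcal N(u)$ consist of the nodes at estimated distance at most $1/20$ from $u$.

Up to a total error $\tilde O(N^{-1/2})$, the weights $\pi_u(y)$ equal $5\varphi_0(y-x_u)/N$. Together with (2), this gives (R2). Condition (R1) holds by construction.

For $v\in\mathcal N(u)$, use the coordinates in which $F_u=\mathrm{id}+e$. Both $\pi_u$ and $\pi_v$ are supported in $\{0.48\le|x|\le0.72\}$. Let $A$ and $B$ be the averages of $F_u$ under $\pi_u$ and $\pi_v$. They are within $\tilde O(N^{-1/2})$ of $x_u$ and $x_v$. Since $e$ is independent of color 2 and $|e|\le\tau$, (2) gives
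$$B-p_v=\int\varphi_0(x-B)e(x)\,dx+\tilde O(N^{-3/2}),$$
and likewise for $A-p_u$. Therefore
$$|B-A|^2=|p_v-p_u|^2+\int f\cdot e+\tilde O(N^{-3/2}),\qquad f=2(B-A)\big(\varphi_0(\cdot-B)-\varphi_0(\cdot-A)\big).$$
The field $f$ is orthogonal to $\mathrm{Rig}$ and independent of colors 3 and 4. Set
$$D(u,v)=|B-A|^2-T(w_f).$$
Proposition 7 and Lemma 8(i) give (R3) with $\lambda_0=1$, because $\langle w_f,h\rangle=O(s)=\tilde O(N^{-3/2})$.

**From scale $\ell$ to scale $m\ell$.** Assume $s\le\sigma(m\ell)/\Lambda$. The ruler of scale $\ell$ is then accurate, with the same factor $\lambda$, in this model and in the flat one.

By (R2) and Hoeffding's inequality, blurring moves each barycenter by $\tilde O(\eta(N\ell^d)^{-1/2})=\tilde O(\sigma(\ell))$. Thus, given (R2), condition (R3) holds for the true positions iff it holds for the blurred ones, and this is so at every scale. For the rest of this step, positions and barycenters are blurred, and the unit of length is $\ell$. Lemma 13 applies at a node $a$, with $P_u=x_a+\sqrt\lambda(p_u-x_a)$ and a deterministic $\zeta=\tilde O(\sigma(\ell))$.

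*Construction.* Using the fit $z$ at $a$, let $\omega_a(u)$ be the probability weights on inner nodes proportional to $\varphi((z_u-z_a)/m)$. Set
$$\pi'_a=\sum_u\omega_a(u)\pi_u,\qquad\mathcal N'(a)=\{b\text{ inner}:|z_b-z_a|\le2m\}.$$
The weights $\omega_a$ are within total error $O(\gamma/m)$ of the normalized sampling weights of $m^{-d}\varphi((\cdot-x_a)/m)$. Hence $|p'_a-x_a|=O(\gamma)$, which is much smaller than $\gamma m$. Each $\omega_a(u)$ is $O(1/(N\ell^dm^d))$, and each vertex is charged by $O(N\ell^d)$ of the measures $\pi_u$. This proves (R2) at the new scale, and (R1) is immediate.

For $b\in\mathcal N'(a)$, put $A=z_a/m$, $B=z_b/m$ and
$$\Theta_{A,B}(y)=(B-A)(B-A)^\top\int_0^1\varphi\big(y-A-t(B-A)\big)\,dt .$$
Its divergence is $(B-A)(\varphi(\cdot-A)-\varphi(\cdot-B))$. Let bars denote averages under $\omega_a$ and $\omega_b$. The weights $\omega_b$ come from the fit at $b$, while $z$ and $e$ always refer to the fit at $a$. Define
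$$D'(a,b)=|\bar z_b-\bar z_a|^2+m^2X(\Theta_{A,B}).$$
The whole construction uses fewer than $50m\ell$ hops. We have
$$|\bar z_b-\bar z_a|^2=\lambda|p'_b-p'_a|^2+2m(B-A)\cdot(\bar e_b-\bar e_a)+O(\gamma m^2\zeta).$$
The divergence term of Lemma 13 cancels the middle term, up to $O(\gamma m^2\zeta)$. Hence
$$D'(a,b)=\lambda|p'_b-p'_a|^2+m^2Y(A,B)+O(m^{2-d}\zeta), \tag{10}$$
where $Y(A,B)=\sum'_{u,v}w_{\Theta_{A,B}}(x_u,x_v)\,\xi(u,v)$.

*Fluctuations of $Y$.* First fix deterministic $A,B$ with $|A-B|\le2$. Replace $\xi(u,v)$ by zero if it is undefined, if $|\xi|>\zeta$, or if $B(x_u,2\sqrt d)$ contains more than $CN\ell^d$ nodes. W.o.p. this changes nothing.

Group the terms of $Y$ by the unit cube containing $x_u$. There are $O(m^d)$ groups, each bounded by $C\zeta m^{-d}$. Each depends only on the labelled process within bounded distance of its cube. The groups therefore split into boundedly many classes of independent variables. Hoeffding's inequality gives, w.o.p. in both models,
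$$Y=\mathbb EY+\tilde O(\zeta m^{-d/2}). \tag{11}$$

*Mean of $Y$.* In the flat model, consider the expectation of the signed measure that puts normalized mass $\xi(u,v)$ at $(\frac{x_u+x_v}2,\,x_u-x_v)$, for $|x_u-x_v|\le1/80$. The ruler is a function of the labelled graph, so this measure is invariant under isometries. It therefore has the form $dx\otimes\vartheta$, where $\vartheta$ is $O(d)$-invariant with total variation $O(\zeta)$.

The matrix $\int k\,d\vartheta$ commutes with $O(d)$, so it is scalar. Write it as $(\lambda'-\lambda)I$, so that $\lambda'-\lambda=O(\zeta)$. Since $\int\Theta_{A,B}=(B-A)(B-A)^\top$, the flat mean is
$$\mathbb EY=(\lambda'-\lambda)|B-A|^2 .$$

The truncated $Y$ is a function of the labels, the edges and the blurred positions in a ball of radius $Cm\ell$ in the original units. By Theorem 4, its laws in the two models are within total variation $Cs/\sigma(m\ell)=o(1)$. The two concentration intervals in (11) must therefore intersect. So in the $s$-flat model too, w.o.p.,
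$$Y(A,B)=(\lambda'-\lambda)|B-A|^2+\tilde O(\sigma(m\ell)).$$
Since $Y$ is Lipschitz in $(A,B)$, a polynomial grid extends this to all $A,B$ at once.

Finally, $m(B-A)=p'_b-p'_a+O(\gamma)$. Substituting into (10) gives (R3) at scale $m\ell$ with factor $\lambda'$, which does not depend on the model. ∎

### D.3 Proof of Theorem 11

**Scales.** Define $\ell_c$ by $\varepsilon^2\ell_c^2=\sigma(\ell_c)$. The hypotheses say that $\ell_c\ge1$ and that $L/\ell_c$ is at least a positive power of $n$. Let $m=n^\mu$ and $\hat m=m^{d+3}$, with $\mu>0$ so small that $\hat m^{d+10}\le\gamma^{-1}$ and $\hat m\ell_c=o(L)$.

Let $j\ge0$ be the largest integer with $m^{j+1}\le\ell_c$, or $j=0$ if there is none. Put $\ell=m^j$ and $t=\varepsilon\ell\hat m$. Since $\ell_c/m^2\le\ell\le\ell_c$,
$$t^2\le\hat m^2N^{-3/2},\qquad \frac{t^2}{\sigma(\ell)}=\hat m^2(\ell/\ell_c)^{2+d/2}\ge m^{d+2}. \tag{12}$$

Using common-neighbor counts, choose nodes $a$ and $a_0$ within distance $o(1)$ of $o$ and $o'$. Then discard $o$ and $o'$.

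**The ruler on $M$.** By Lemma 3, each ball of radius $200\ell$ is $s$-flat in its own normal coordinates, with $s=O(\varepsilon^2\ell^2)$. If $j=0$, this is $O(\sigma(1))$. If $j\ge1$, it is $O(\sigma(\ell)/m^2)$. Proposition 10 therefore applies in each such local chart, always with the same $\lambda$. We apply it at polynomially many centers, which form an $\ell$-net of $B(o,30\hat m\ell)$.

We now pass to normal coordinates at $o$, with $\ell$ as the unit of length. In any chart, for any constant matrix $E$ and $\nu=\pi_u-\pi_v$,
$$(p_u-p_v)^\top E(p_u-p_v)=-\tfrac12\iint(x-y)^\top E(x-y)\,d\nu(x)\,d\nu(y). \tag{13}$$
By (4), the squared Riemannian distance between points at bounded distance from $u$ equals

- $|x-y|^2+O(t^2/\hat m^2)$ in the local chart, and
- $(x-y)^\top g(\varepsilon\ell x_u)(x-y)+O(t^2/\hat m)$ in the chart at $o$.

Here $g$ is the metric in unscaled normal coordinates at $o$. Apply (13) in both charts, together with (R3) and (12). With barycenters now taken in the chart at $o$,
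$$D(u,v)=\lambda\,(p_u-p_v)^\top g(\varepsilon\ell x_u)(p_u-p_v)+o(t^2).$$

By trilateration, the change of charts is locally within $O(t^2)$ of an isometry. Hence $p_u=x_u+O(\gamma)$ still holds, and so does (R1) with $1/50$ in place of $1/40$. Lemma 13 thus applies at $a$, with ratio $\hat m$, points $P_u=\sqrt\lambda\,p_u$ and $\zeta=Ct^2$. Moreover,
$$\xi(u,v)=(x_u-x_v)^\top\Big(g\big(\varepsilon\ell\,\tfrac{x_u+x_v}2\big)-I\Big)(x_u-x_v)+o(t^2). \tag{14}$$

**The direction.** In the original units, suppose a node $a_i$ satisfies $x_{a_i}-x_a=m^i(\mathbf v/2+o(1))$. This holds for $i=0$. For $i<j$, take the fit at $a$ of the ruler of scale $m^i$, with ratio $m$. Let $a_{i+1}$ be the inner node whose fitted position is closest to $z_a+m(z_{a_i}-z_a)$. By Lemma 13, it has the same property at level $i+1$. In the final fit, with ratio $\hat m$, the direction of $z_{a_j}-z_a$ is therefore $\mathbf v+o(1)$.

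**The statistic.** Move the final fit so that $z_a=0$ and $z_{a_j}$ lies on the positive first axis. Let $\Theta$ be the following sum of planar Airy stress fields:
$$\Theta_{11}=\sum_{i\ge2}\partial_i^2\varphi,\qquad\Theta_{ii}=\partial_1^2\varphi,\qquad\Theta_{1i}=\Theta_{i1}=-\partial_1\partial_i\varphi\qquad(i\ge2),$$
with all other entries zero. Then $\nabla\!\cdot\Theta=0$. Integration by parts gives
$$\int\Theta:E=\int\varphi\sum_{i\ge2}\mathrm{SV}_i(E)$$
for every smooth symmetric field $E$.

Choose the normal coordinates at $o$ with axes parallel to those of the aligned fit. The center of $\Theta$ is then $o(1)$, and the first axis is $\mathbf v+o(1)$. By Lemma 13, (14), (2) and (9),
$$X(\Theta)=\int\Theta(y):\big(g(ty)-I\big)\,dy+o(t^2).$$
Now $\theta^\top(g(ty)-I)\theta=-\frac{t^2}3q_{\mathsf R}(y,\theta)+O(t^3)$ for bounded $y$ and $\theta$. By (8),
$$X(\Theta)=-2t^2\,\mathrm{Ric}(\mathbf v,\mathbf v)+o(t^2).$$
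The statistic $-X(\Theta)/(2t^2)$ uses $O(\hat m\ell)=o(L)$ hops and equals $\mathrm{Ric}(\mathbf v,\mathbf v)+o(1)$ w.o.p. ∎
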